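# Imitating Experts without Identification: The Minimax Imitation Gap under a Finite Confounding Noise Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard approach to imitation learning from confounded demonstrations assumes that the action noise is additive and independent across $k$ or more time steps, so that trajectory histories become instruments. However, the resulting guarantees, including that of Shao (2026), scale with an ill-posedness constant that can be infinite. In this paper, we determine what is achievable without this constant. Firstly, for actions of $d\ge5$ bits, a state that is reset every $H$ steps, and unlimited demonstrations, we prove that the minimax imitation gap over $T$ steps is

$$\Theta\left(T\min\left\{1,\ d\sqrt{\frac{kH}{\log T}}\right\}\right)\qquad\text{for every }k\ge2.$$

Imitation is therefore possible without identification, but only at a logarithmic rate, even when $k=2$. The lower bound uses a stationary noise process that hides a lookup table, which the expert exploits and the demonstrations never reveal. Secondly, we show that the gap falls to $O(T^{13/14})$ when the noise is a function of $k$ consecutive i.i.d. variables, whereas for real-valued actions it is linear even in that case. Finally, our construction shows that the minimax redundancy of stationary finitely dependent sources on 32 or more letters is of order $T/\log T$.

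## 1 Introduction

In this paper, we study imitation learning (IL) when the expert and the imitator are both disturbed by temporally correlated action noise. Shao (2026, Chapter 5) treats this problem under two structural assumptions: the noise is additive, and it has a finite *confounding noise horizon* $k$. The history from $k$ steps earlier then serves as an instrument, and a history-dependent policy is learnt by solving a conditional moment restriction (CMR). Theorem 5.8 of that work gives the bound

$$J(\pi_E)-J(\widehat\pi)\le T^2(c\,\epsilon\,\nu+2\delta).\tag{1}$$

Here $\epsilon$ is the CMR error, $c$ is the total variation (TV) stability constant of the noise, $\delta$ measures the expert's information that is missing from the history, and $\nu$ is the ill-posedness of the CMR.

However, the two assumptions do not control $\nu$. An expert that compensates for a recent gust of wind reacts to something that the instrument cannot predict, so $\nu$ can be infinite and (1) says nothing. This need not prevent imitation. An imitator knows its own commands and sees its executed actions, so it can learn about the noise while it acts. It is therefore natural to ask how far (1) can be improved by removing $\nu$, allowing any algorithm at all. We answer this question with matching bounds.

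**Main Contributions.**

- We construct noise processes with horizon $k$, and deterministic experts with $\delta=0$, on which every learner has gap $\Omega(T\min\{1,d\sqrt{kH/\log T}\})$. The learner may know the dynamics, the reward and the exact distribution of the demonstrations (Theorem 4.5).
- We give an algorithm that attains this rate, simultaneously in $T$, $d$, $k$ and $H$, without knowing the dynamics or the reward (Corollary 5.3). A small per-step gap $\varepsilon$ thus requires $T=\exp(\Theta(d^2kH/\varepsilon^2))$.
- We show that the gap is linear for real-valued actions, so $\nu$ cannot be removed from (1) in its original setting (Proposition 4.7). For finite action spaces, a polynomial rate returns if the noise is a function of finitely many consecutive i.i.d. variables (Corollary 5.3).
- We determine the order of the minimax redundancy of finitely dependent sources (Corollary 5.4).

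## 2 Literature Review

**Confounded imitation learning.** Swamy et al. (2022) introduced past states as instruments for IL under temporally correlated noise. Shao et al. (2025) and Shao (2026) extended the method to history-dependent policies and expert-observable confounders. All of these guarantees depend on the ill-posedness. Ruan et al. (2024) study impossibility and partial identification under general confounding, without the two assumptions above. Sriraman et al. (2026) and Lee et al. (2026) prove lower bounds for noisy experts whose labels are corrupted independently at each step. We know of no earlier minimax rate under a finite noise horizon alone.

**Prediction and compression.** Shields and Weiss (1995) showed that stationary codings of i.i.d. processes admit no universal redundancy rate. Sharan et al. (2018) showed that bounded mutual information between past and future makes short windows sufficient for prediction, and our upper bound uses this principle. Their lower bounds concern the window length and, under hardness assumptions, efficient algorithms. For hidden Markov models of fixed size, Han et al. (2024) improved the resulting logarithmic rate to $\Theta(\log T/T)$. Our results show that no such improvement exists for finitely dependent processes.

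**Finitely dependent processes.** Not every finitely dependent process is a finite-window function of i.i.d. variables (Burton et al., 1993; Holroyd and Liggett, 2016). We borrow the device of parities between random markers from Burton et al. Hiding an arbitrary function behind a parity is also familiar from non-signalling boxes (Barrett and Pironio, 2005). Our construction uses two parities to spread each hidden value over many weakly predictable steps, while keeping it out of the demonstrations.

## 3 Problem Formulation

Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, $u_{i:j}$ denotes $(u_i,\dots,u_j)$, and $U$ denotes a uniform distribution.

An environment has a finite state space $\mathcal S$, an abelian group $\mathcal A$ of actions, an initial distribution $\mu_0$, a transition function $\mathcal P(\cdot\mid s,a)$ and a reward $r:\mathcal S\times\mathcal A\to[0,1]$. We write $q=|\mathcal A|$ when $\mathcal A$ is finite.

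The $T$ steps are divided into *segments* of length $H$, where $H$ divides $T$. At the start of each segment, the state is redrawn from $\mu_0$. Neither the noise nor the agent's memory is reset. The case $H=T$ is an ordinary Markov decision process, and our results show that some form of recovery is needed for a sublinear gap.

A policy chooses a *command* $c_t$ from the history $h_t=(s_1,a_1,\dots,s_t)$ and an independent random seed. Its value is $J(\pi)=\mathbb E\sum_{t=1}^T r(s_t,a_t)$. The expert $\pi_E$ is an arbitrary policy of this kind. It has no privileged information, which corresponds to $\delta=0$ in (1).

**Assumption 3.1 (Additive noise).** The executed action is $a_t=c_t+u_t$. The process $(u_t)_{t\in\mathbb Z}$ is stationary and independent of all other randomness. It has the same distribution for the expert and the imitator.

**Assumption 3.2 (Confounding noise horizon).** The sequences $(u_t)_{t\le0}$ and $(u_t)_{t\ge k}$ are independent.

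Assumption 3.2 implies the pairwise condition of Shao (2026, Assumption 5.2), and it ensures that $u_t$ is independent of $h_{t-k}$. Let $\mathcal N_k$ be the class of stationary noise distributions that satisfy it. Let $\mathcal B_k\subseteq\mathcal N_k$ be the class of *block factors*, that is, processes $u_t=F(\omega_{t-k+1},\dots,\omega_t)$ with $F$ measurable and $(\omega_t)$ i.i.d. on any space. Moving averages are examples of block factors.

**Definition 3.3 (Minimax imitation gap).** Fix $\mathcal S,\mathcal A,T,H$ and a noise class $\mathcal C$. A learner receives the exact distribution of the expert's trajectory $(s_1,a_1,\dots,s_T,a_T)$ and returns a policy $\widehat\pi$. We define

$$\operatorname{Gap}(\mathcal C)=\inf_{\text{learner}}\ \sup\ \big[J(\pi_E)-J(\widehat\pi)\big],$$

where the supremum is over $\mu_0$, $\mathcal P$, $r$, $\pi_E$ and noise distributions in $\mathcal C$.

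We can now state the main result, which combines Theorem 4.5 and Corollary 5.3. Throughout, $T_0$ is a sufficiently large universal constant.

**Theorem 3.4 (Minimax rate).** *Let $\mathcal A=\mathbb F_2^d$ with $d\ge5$. If $k\ge2$, $T\ge T_0$ and $dH\le|\mathcal S|\le T^{1/4}$, then*

$$\operatorname{Gap}(\mathcal N_k)\asymp T\min\Big\{1,\ d\sqrt{kH/\log T}\Big\}.$$

## 4 A Lower Bound on the Imitation Gap

In this section, we build the hard instances and analyse them. The full proofs are given in Appendix A.

### 4.1 A Noise Process with a Hidden Table

Let $b=\lfloor(d-1)/4\rfloor\ge d/8$ and $B=\mathbb F_2^b$. We write an action as $(e,x,y,v,z)\in\mathbb F_2\times B^4$ and leave any remaining bits unused. Fix integers $1\le m\le n$ and numbers $\rho,\beta\in(0,1)$. The symbol $\equiv$ denotes congruence modulo $m$, and the *sign* of a bit $w$ is $(-1)^w$.

For $t\in\mathbb Z$, take the following mutually independent *driving variables*:

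- a bit $e_t$ that equals one with probability $\rho$;
- uniform elements $x_t,y_t,v_t$ of $B$;
- a uniform function $\zeta_t:\mathbb Z_m\to B$;
- an element $\xi_t$ of $B$ whose signs are independent with mean $\beta$.

A time $\tau$ with $e_\tau=1$ is a *marker*. Its *window* is $I_\tau=(\tau-2n,\tau]$ and its *key* is $K_\tau=x_{\tau-n+1:\tau}$. A marker is *clean* if its window contains no other marker. The windows of distinct clean markers are disjoint. We write $\tau(t)$ for the last marker strictly before $t$.

**Definition 4.1 (Hidden-table noise).** A *table* $\lambda$ assigns to each key $K\in B^n$ a row $\lambda_K:\mathbb Z_m\to B$. For each $t$, with $\tau=\tau(t)$, let

$$\Lambda_t=\lambda_{K_\tau}(t-\tau),\qquad Y_t=\sum_{\substack{\tau<i<t\\ i\equiv t}}y_i,\qquad V_t=\begin{cases}\displaystyle\sum_{i\in I_\tau,\ i\equiv t}v_i&\text{if }\tau\text{ is clean},\\[2mm] \zeta_\tau(t-\tau)&\text{otherwise.}\end{cases}$$

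The noise is $u_t=(e_t,x_t,y_t,v_t,z_t)$, where

$$z_t=\Lambda_t+V_t+Y_t+\xi_t.$$

An observer who knows $\lambda$ and the recent noise can usually compute $\Lambda_t+V_t+Y_t$, and can then predict each sign of $z_t$ with correlation $\beta$. Missing $m$ consecutive noise values breaks this link with the past. The missing $y_i$ mask the times up to the next marker, and the missing $v_i$ mask the row that is looked up there.

**Lemma 4.2 (Finite noise horizon).** *For every table $\lambda$, the noise belongs to $\mathcal N_{m+1}$.*

The horizon does not depend on the key length $n$. In particular, noise with horizon two can hide an arbitrarily large table.

### 4.2 The Expert

Call a time $t\ge1$ *good* if $\tau(t)\ge2n$ and $\tau(t)$ is clean. The expert's command is zero outside the $z$-coordinate, where it equals

$$\Lambda_t\,\mathbf 1\{\tau(t)\ge n\}+(V_t+Y_t)\,\mathbf 1\{t\text{ is good}\}.$$

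The expert leaves the coordinates $e,x,y,v$ of the noise unchanged, so it can read them from its earlier actions. The command is therefore a deterministic function of $h_t$. The executed $z$-coordinate is

$$\Lambda_t\,\mathbf 1\{\tau(t)<n\}+(V_t+Y_t)\,\mathbf 1\{t\text{ is not good}\}+\xi_t,\tag{2}$$

which equals $\xi_t$ at good times.

**Lemma 4.3 (Uninformative demonstrations).** *The distribution of the expert's actions $a_{1:T}$ does not depend on $\lambda$.*

Exact equality is needed here, since unlimited demonstrations would reveal any difference.

### 4.3 Theoretical Analysis

The imitator can learn the table only from the noise that it experiences. If the keys are too long to repeat, it must start afresh after every marker.

**Lemma 4.4 (Unpredictability).** *Let $\lambda$ be uniformly random and independent of the driving variables. For $1\le t\le T$,*

$$D_t:=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z_t\mid u_{1:t-1})\,\big\|\,U\big)\le b\beta^2\left(\frac{2\beta^2}{m\rho}+T2^{-bn}\right).$$

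**Theorem 4.5 (Imitation gap lower bound).** *Under the conditions of Theorem 3.4, there is a finite family of instances with noise in $\mathcal N_k$ and deterministic experts, all sharing the same dynamics, reward and demonstration distribution, with the following property. Every policy $\widehat\pi$ satisfies, on one of these instances,*

$$J(\pi_E)-J(\widehat\pi)\gtrsim T\min\Big\{1,\ d\sqrt{kH/\log T}\Big\}.$$

*Proof sketch.* Keys of length $n\approx(\log T)/b$ rarely repeat. We place markers about $n+H$ steps apart and take $\beta^2$ to be at most a small multiple of $m\rho$. The reward is a majority vote over the executed $z$-signs in the current segment. The expert's advantage over a fair vote is of order $\beta\sqrt{bH}$. By Lemma 4.4, an imitator obtains only a small fraction of this advantage. The complete proof is in Appendix A.4. ∎

**Remark 4.6 (Interaction).** Suppose that the learner may make $M$ expert queries or simulator steps before deployment. Each consults at most one row of $\lambda$, and the other rows remain uniform given the answers. The proof of Lemma 4.4 then applies with $(T+M)2^{-bn}$ in place of $T2^{-bn}$. Lengthening the keys by a constant factor shows that polynomially many interactions do not change the rate.

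### 4.4 Real-Valued Actions

A single real number can hold an entire key, and the problem then becomes maximally hard.

**Proposition 4.7 (Linear gap).** *Let $\mathcal A=\mathbb R^2$ and $|\mathcal S|=1$. There is a finite family of instances with deterministic experts, a common reward and a common demonstration distribution, such that every policy has gap at least $T/6-2$ on one of them. The noise lies in $\mathcal B_2$, has mean zero, and is $\frac12$-TV stable: shifting $u_t$ by $w$ changes its distribution by at most $\|w\|_2/2$ in TV distance.*

In this example $\epsilon=\delta=0$ is attainable and $c=1/2$. Hence no sublinear version of (1) can be free of the ill-posedness.

## 5 Imitation through Noise Compression

In this section, $\mathcal A$ is any finite abelian group. We bound the imitation gap by the *minimax redundancy*

$$\operatorname{Red}_L(\mathcal C)=\min_Q\ \sup_{P\in\mathcal C}\ \mathrm{KL}(P_L\,\|\,Q),$$

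where $P_L$ is the distribution of $u_{1:L}$ under $P$. The proofs are given in Appendix B.

### 5.1 The Algorithm

Call a pair $(s,a)$ *seen* if the expert visits it with positive probability at a time that is not the last of a segment. The demonstrations determine $\mu_0$, the transitions from seen pairs, and the occupancy vector

$$\phi_E(s,a)=\frac1T\sum_{t=1}^T\mathbb P_{\pi_E}(s_t=s,\ a_t=a).$$

A *plan* $\sigma$ is a deterministic policy for one segment. For a noise sequence $w\in\mathcal A^H$, let $\phi(\sigma,w)$ be $1/H$ times the vector of expected visit counts under $\sigma$ and $w$, where counting stops after the first unseen pair. The learner can compute this vector. It is nonnegative, and its entries sum to at most one. For a distribution $p$ on $\mathcal A^H$, let $\phi(\sigma,p)=\mathbb E_{w\sim p}\,\phi(\sigma,w)$.

Following Syed and Schapire (2007), we treat the unknown reward as an opponent. The imitator observes the past noise through $u_t=a_t-c_t$.

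> **Algorithm 1: Imitation through noise compression**
>
> **Input:** a multiple $L$ of $H$, and a distribution $Q$ attaining $\operatorname{Red}_L(\mathcal C)$.
>
> 1. Divide time into as many rounds as fit, say $R$. Each round has $L$ active steps followed by $H\lceil k/H\rceil$ idle steps. Command zero at all steps that are not active.
> 2. Set $\theta_1=0\in[0,1]^{\mathcal S\times\mathcal A}$ and $\eta=\sqrt{|\mathcal S|q/(2R)}$.
> 3. In each active segment of round $j$, let $\widehat p$ be the conditional distribution under $Q$ of the segment's noise, given the earlier noise of that round. Follow a plan that maximises $\langle\theta_j,\phi(\sigma,\widehat p)\rangle$.
> 4. After round $j$, let $\bar\phi_j$ be the average of $\phi(\sigma,w)$ over its active segments, using the plans followed and the noise observed. Let $\theta_{j+1}$ be the projection of $\theta_j+\eta(\phi_E-\bar\phi_j)$ onto $[0,1]^{\mathcal S\times\mathcal A}$.

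### 5.2 Theoretical Analysis

**Theorem 5.1 (From compression to imitation).** *For every $\mathcal C\subseteq\mathcal N_k$ and every multiple $L\le T$ of $H$,*

$$\operatorname{Gap}(\mathcal C)\le T\sqrt{\frac{2H\,(\operatorname{Red}_L(\mathcal C)+k\log q)}{L}}+3\sqrt{|\mathcal S|qLT}+\frac{2T(k+H)}{L}.$$

**Lemma 5.2 (Redundancy bounds).** *For $L\ge2$,*

$$\operatorname{Red}_L(\mathcal N_k)\lesssim\frac{Lk\log^2q}{\log L},\qquad\operatorname{Red}_L(\mathcal B_k)\lesssim q^{4k}L^{5/6}.$$

**Corollary 5.3 (Imitation gap upper bounds).** *The upper bound in Theorem 3.4 holds. Moreover, for every finite abelian group $\mathcal A$,*

$$\operatorname{Gap}(\mathcal B_k)\lesssim q^{2k}\sqrt{H+|\mathcal S|}\ T^{13/14}.$$

The classes $\mathcal N_k$ and $\mathcal B_k$ justify the same instruments, yet the per-step gap decays logarithmically for one and polynomially for the other. Our construction also shows that the first bound in Lemma 5.2 is sharp.

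**Corollary 5.4 (Redundancy of finitely dependent sources).** *For $q\ge32$, $k\ge2$ and $T\ge T_0$,*

$$\operatorname{Red}_T(\mathcal N_k)\asymp T\log q\cdot\min\Big\{1,\ \frac{k\log q}{\log T}\Big\}.$$

## 6 Discussion

In this paper, we determined what additive noise and a finite noise horizon guarantee when the ill-posedness is unrestricted. For real-valued actions, they give no sublinear guarantee. For finite action spaces and a fixed reset time, they give a gap of order $T/\sqrt{\log T}$, which neither more demonstrations nor polynomially many expert queries can improve. A faster rate needs a further assumption, and the block-factor property is one that places no restriction on the expert.

The main limitation is that the sharp rate concerns the discrete analogue of Shao's model, with at least five action bits. We do not settle smaller action spaces. The upper bounds use the exact demonstration distribution, and they require the noise to affect the state only through the executed action. Finally, we do not claim that the exponent $13/14$ is optimal, or that Algorithm 1 is computationally efficient.

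## Appendix A: Proofs of the Lower Bounds

### A.1 Proof of Lemma 4.2

The construction commutes with time shifts, so the noise is stationary. Let $\mathcal G$ be generated by the driving variables of index at most zero. The sequence $(u_t)_{t\le0}$ is $\mathcal G$-measurable, so it suffices to show that $(u_t)_{t>m}$ is independent of $\mathcal G$.

Condition on $\mathcal G$ and on $(e_t)_{t>0}$. Partition the times $t>m$ into classes $(\tau,i)$, where $\tau=\tau(t)$ and $i\in\{1,\dots,m\}$ satisfies $i\equiv t$. Call a class *early* if $\tau<2n$. In every other class the window lies in positive time, so $z_t$ is a function of driving variables of positive index.

In an early class, write

$$z_t=A_{\tau,i}+\sum_{\substack{\max(\tau,m)<j<t\\ j\equiv t}}y_j+\xi_t,\qquad A_{\tau,i}=\Lambda_t+V_t+\sum_{\substack{\tau<j\le m\\ j\equiv t}}y_j.$$

The quantity $A_{\tau,i}$ is the same for all $t$ in the class. We designate one of its summands as its *mask*:

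- if $\tau<i$, the mask is $y_i$;
- if $\tau\ge i$ and $\tau$ is clean, the mask is $v_i$, which occurs because $\tau-2n<i\le\tau$;
- if $\tau\ge i$ and $\tau$ is not clean, the mask is $\zeta_\tau(i-\tau)$.

Each mask enters $(u_t)_{t>m}$ only through its own $A_{\tau,i}$. Indeed, no mask is a displayed coordinate after time $m$. The variable $y_i$ affects $z_t$ only if $t\equiv i$ and $\tau(t)$ is the last marker before $i$. The variable $v_i$ affects $z_t$ only if $t\equiv i$ and $\tau(t)$ is the unique clean marker whose window contains $i$. Each entry of $\zeta_\tau$ belongs to one class.

The masks are distinct uniform variables of positive index, independent of all other driving variables. Hence the conditional distribution of $(u_t)_{t>m}$ is unchanged if every $A_{\tau,i}$ is replaced by a fresh uniform variable.

The partition, the set of early classes and the values $\max(\tau,m)$ depend only on $(e_t)_{t>0}$. After the replacement, nothing therefore depends on $\mathcal G$. Since $(e_t)_{t>0}$ is itself independent of $\mathcal G$, the claim follows. ∎

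### A.2 Proof of Lemma 4.3

By (2), the table enters the expert's actions only through markers $\tau$ with $\tau(1)\le\tau<n$. Condition on all $e_t$ and $x_t$, and make the following substitution for each such marker.

- If $\tau$ is not clean, replace $\zeta_\tau$ by $\zeta_\tau+\lambda_{K_\tau}$.
- If $\tau$ is clean, replace $v_i$ by $v_i+\lambda_{K_\tau}(i-\tau)$ for the first $m$ indices $i$ of $I_\tau$.

In the second case the indices cover each residue once. They are at most $\tau-2n+m<0$, so these $v_i$ are not displayed in the demonstration. Clean windows are disjoint, so the substitution affects no other marker.

The substitution thus adds $\Lambda_t$ to $V_t$ for exactly those $t\ge1$ with $\tau(t)<n$, and none of these times is good. It turns the demonstration for the zero table into the demonstration for $\lambda$. It also preserves the distribution of the driving variables, because it translates independent uniform variables by fixed amounts. ∎

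### A.3 Proof of Lemma 4.4

Let $\operatorname{kl}(\alpha)$ be the divergence of a sign with mean $\alpha$ from a uniform sign. Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ give

$$\alpha^2/2\le\operatorname{kl}(\alpha)\le\alpha^2.\tag{3}$$

By convexity, $D_t$ can only increase if we also condition on all the variables $e,x,y,v,\zeta$. Under this conditioning every $V_i+Y_i$ is known, and so is the position of $\Lambda_i$ in the table. Observing $z_i$ is then equivalent to observing $\Lambda_i+\xi_i$. In particular, the bits of the table remain independent under the posterior.

Let $N$ be the number of times in $[1,t)$ that use the same table entry as $t$. Fix one bit of that entry, and let $M$ be the posterior mean of its sign. The corresponding sign of $z_t$ has conditional mean $\pm\beta M$, so it contributes at most $\beta^2M^2$ to the divergence.

The mutual information between the bit and its $N$ noisy observations equals $\mathbb E\operatorname{kl}(M)$. It is at most $N\operatorname{kl}(\beta)$, because the observations are independent given the bit. By (3), still under the conditioning,

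$$\mathbb EM^2\le\min\{1,\ 2N\beta^2\}.$$

Two keys at distinct positions coincide with probability $2^{-bn}$. This also holds if they overlap, since each letter of the later key is independent of all letters with smaller index. Hence, with probability at least $1-T2^{-bn}$, the key of $\tau(t)$ differs from those of the other markers among $\tau(1),\dots,\tau(t)$.

On this event $N\le(t-\tau(t))/m$, and $\mathbb E[t-\tau(t)]=1/\rho$. Unconditionally, we therefore have $\mathbb EM^2\le2\beta^2/(m\rho)+T2^{-bn}$. Summing over the $b$ bits proves the lemma. ∎

### A.4 Proof of Theorem 4.5

**Parameters.** Let $\kappa=1/400$ and

$$n=\Big\lceil\frac{2\log_2T}{b}\Big\rceil,\quad m=\min\{k-1,n\},\quad\rho=\frac{\kappa}{n+H},\quad\beta^2=\min\Big\{\kappa m\rho,\ \frac1{4bH}\Big\}.$$

By Lemma 4.2, the noise lies in $\mathcal N_{m+1}\subseteq\mathcal N_k$. For $T\ge400$, Lemma 4.4 gives

$$D_t\le3\kappa b\beta^2.\tag{4}$$

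If $m<n$, then $m\ge k/2$ and $2\le n\le4(\log_2T)/b$. Thus in all cases

$$m/n\gtrsim\min\{1,\ kb/\log T\}.\tag{5}$$

Since $mbH/(n+H)\ge\frac12\min\{1,mbH/n\}$ and $b\ge d/8$, it follows that

$$\beta^2bH\gtrsim\min\{1,\ d^2kH/\log T\}.\tag{6}$$

**The environment.** Let $f(a)$ be the sum of the $b$ signs in the $z$-coordinate of $a$. The state starts each segment at zero and moves from $s$ to $s+f(a)$. This needs at most $2bH+1\le dH$ states. The reward is

$$r(s,a)=\tfrac12\big(1+\operatorname{sgn}(s+f(a))\big),\qquad\operatorname{sgn}0=0.$$

At the $j$-th step of a segment, the reward is a majority vote over $bj$ executed signs. The states are functions of the actions, so by Lemma 4.3 all tables give the same demonstration distribution.

**The imitator's reward.** Fix a policy and its seed, and let $\lambda$ be uniform. The command $c_t$ is a function of $u_{1:t-1}$. Given $u_{1:t-1}$, the executed $z$-coordinate is a translate of $z_t$, so its expected divergence from uniform is $D_t$.

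By the chain rule, convexity and (4), the first $bj$ signs of a segment have divergence at most $3\kappa b\beta^2j$ from uniform. By Pinsker's inequality, the expected reward at that step is at most

$$\tfrac12+\sqrt{3\kappa/2}\ \beta\sqrt{bj}\ \le\ \tfrac12+\tfrac1{16}\beta\sqrt{bj}.\tag{7}$$

**The expert's reward.** Let $\Sigma$ be the sum of $N=bj$ independent signs, and write $\mathbb E_\alpha$ when each has mean $\alpha$. Put $\gamma_j=\frac12\mathbb E_\beta\operatorname{sgn}\Sigma$. The likelihood ratio against uniform signs is $(1-\beta^2)^{N/2}e^{\Sigma\operatorname{artanh}\beta}$, so

$$2\gamma_j=(1-\beta^2)^{N/2}\,\mathbb E_0\sinh\big(|\Sigma|\operatorname{artanh}\beta\big)\ge\sqrt{1-N\beta^2}\ \beta\,\mathbb E_0|\Sigma|.$$

We have $N\beta^2\le1/4$. Hölder's inequality and $\mathbb E_0\Sigma^4\le3N^2$ give $\mathbb E_0|\Sigma|\ge\sqrt{N/3}$. Using Pinsker's inequality for the upper bound, we obtain

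$$\tfrac14\beta\sqrt{bj}\le\gamma_j\le\beta\sqrt{bj}.\tag{8}$$

Let $t$ be the $j$-th time of a segment, and let $p_t$ be the probability that one of the first $j$ times of that segment is not good. Condition on everything except $\xi$. By (2), the expert's signs are independent with means $\pm\beta$, and the mean is $+\beta$ at good times. The vote is monotone, so the expert's expected reward is at least $\frac12+(1-2p_t)\gamma_j$.

All $j$ times are good if $t$ is good and none of the preceding $j-1$ times is a marker. For $t>t_0:=2n+2/\rho$, a union bound gives

$$p_t\le H\rho+2n\rho+(1-\rho)^{t-2n}\le2\kappa+e^{-2}<\tfrac14.\tag{9}$$

**The gap.** By (7)–(9), the expected reward difference is at least $\beta\sqrt{bj}/16$ when $t>t_0$, and at least $-\frac{17}{16}\beta\sqrt{bj}$ otherwise. Since $\sum_{j\le H}\sqrt j\ge\frac23H^{3/2}$, the gap averaged over $\lambda$ is at least

$$\beta\sqrt{bH}\,\big(T/24-2t_0\big).$$

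We have $t_0\lesssim\log T+T^{1/4}$, so this is at least $T\beta\sqrt{bH}/48$ for $T\ge T_0$. Some table attains the average, and (6) completes the proof. ∎

### A.5 Proof of Proposition 4.7

Let $x_t,g_t$ be independent standard normal variables. Partition $(0,\infty)$ into $T^2$ intervals that are equally likely for $|x_t|$. Let $\lambda$ be an odd function that is constant and equal to $\pm1$ on each interval, and set

$$u_t=\big(x_t,\ g_t+\lambda(x_{t-1})\big).$$

This process lies in $\mathcal B_2$ and has mean zero. Each $u_t$ is a standard normal vector plus an independent vector, so it is $\frac12$-TV stable.

The expert commands zero at time one and $(0,-\lambda(x_{t-1}))$ afterwards, reading $x_{t-1}$ from $a_{t-1}$. Its actions are $a_1=(x_1,g_1+\lambda(x_0))$ and $a_t=(x_t,g_t)$ for $t\ge2$. Since $\lambda(x_0)$ is an independent fair sign for every $\lambda$, the demonstration distribution does not depend on $\lambda$.

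The reward is one if the second coordinate of the action lies in $(-1,1)$, and zero otherwise. Thus $J(\pi_E)\ge0.68(T-1)$.

Now fix a policy and choose the signs of $\lambda$ uniformly. With probability at least $1-1/T$, the interval of $|x_{t-1}|$ contains none of $|x_0|,\dots,|x_{t-2}|$. On that event, $\lambda(x_{t-1})$ is a fair sign independent of $c_t$ and $g_t$, and at most one of its two values earns a reward. Hence the average of $J(\widehat\pi)$ over $\lambda$ is at most $T/2+1$. Some $\lambda$ therefore gives a gap of at least $T/6-2$. ∎

## Appendix B: Proofs of the Upper Bounds and Corollaries

We repeatedly use the following bound for noise in $\mathcal N_k$:

$$I\big((u_t)_{t\le0};\,u_{1:L}\big)\le k\log q.\tag{10}$$

To prove it, apply the chain rule. The variables $u_{k:L}$ are independent of the past, and $u_{1:k-1}$ contribute at most their entropy.

### B.1 Proof of Theorem 5.1

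We analyse Algorithm 1. If $R=0$, the claimed bound exceeds $T$, so assume $R\ge1$.

**A benchmark.** Let $p$ be the conditional distribution of a segment's noise given all earlier noise. For $\theta\in[0,1]^{\mathcal S\times\mathcal A}$, define

$$\operatorname{Val}(\theta)=\mathbb E\max_\sigma\,\langle\theta,\phi(\sigma,p)\rangle.$$

By stationarity, this is the same for every segment. Given its seed and everything before a segment, the expert follows a plan, and the noise has distribution $p$. Almost surely, none of the expert's visits is left uncounted. Hence

$$\langle\theta,\phi_E\rangle\le\operatorname{Val}(\theta).\tag{11}$$

**One round.** Consider a round played with a fixed $\theta$. Let $p_i$ be the distribution $p$ for its $i$-th segment, and let $\widehat p_i$ be the algorithm's prediction. By the chain rule and (10),

$$\sum_{i=1}^{L/H}\mathbb E\,\mathrm{KL}(p_i\|\widehat p_i)=I\big((u_t)_{t\le0};u_{1:L}\big)+\mathrm{KL}(P_L\|Q)\le k\log q+\operatorname{Red}_L(\mathcal C).$$

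Since $\langle\theta,\phi(\sigma,w)\rangle\in[0,1]$, optimising against $\widehat p_i$ instead of $p_i$ loses at most $2\,\mathrm{TV}(p_i,\widehat p_i)$. Pinsker's inequality, Jensen's inequality and (11) give

$$\mathbb E\langle\theta,\phi_E-\bar\phi\rangle\le\varepsilon_L:=\sqrt{2H(\operatorname{Red}_L(\mathcal C)+k\log q)/L}.\tag{12}$$

**All rounds.** The vector $\bar\phi_j$ is a function of $\theta_j$ and the active noise of round $j$. The vector $\theta_j$ is a function of the active noise of earlier rounds. These two parts of the noise are independent because of the idle steps. Therefore (12) also holds with $\theta_j$ and $\bar\phi_j$.

Projected gradient ascent with step $\eta$, on a convex set of diameter $D$, has regret at most $D^2/(2\eta)+\frac\eta2\sum_j\|G_j\|_2^2$ against linear gains $G_j$ (Zinkevich, 2003). Here $D^2=|\mathcal S|q$ and $\|\phi_E-\bar\phi_j\|_2^2\le2$. For the true reward $r$, this gives

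$$\sum_{j=1}^R\mathbb E\langle r,\phi_E-\bar\phi_j\rangle\le R\varepsilon_L+\sqrt{2|\mathcal S|qR}.$$

We have $J(\pi_E)=T\langle r,\phi_E\rangle$. Since rewards are nonnegative, $J(\widehat\pi)\ge L\sum_j\mathbb E\langle r,\bar\phi_j\rangle$. Thus

$$J(\pi_E)-J(\widehat\pi)\le(T-RL)+T\varepsilon_L+\sqrt{2|\mathcal S|qLT}.$$

Finally, $T-RL\le(R+1)(k+H)+L\le2T(k+H)/L+\sqrt{LT}$. ∎

### B.2 Proof of Lemma 5.2

Let $\mathcal M$ be a finite set of distributions on $\mathcal A^\ell$. Suppose that every $P\in\mathcal C\subseteq\mathcal N_k$ has some $\tilde p\in\mathcal M$ with $\mathrm{KL}(P_\ell\|\tilde p)\le\Delta$. Let $Q$ draw $\tilde p$ uniformly from $\mathcal M$ and then generate independent pieces of length $\ell$ from it. By the chain rule, stationarity and (10),

$$\operatorname{Red}_L(\mathcal C)\le\log|\mathcal M|+\lceil L/\ell\rceil\,(k\log q+\Delta).\tag{13}$$

**Finite noise horizon.** Given $p=P_\ell$, let $\tilde p(w)$ be proportional to $\lceil q^\ell p(w)\rceil$. These integers sum to at most $2q^\ell$, so $\tilde p\ge p/2$ and we may take $\Delta=\log2$. There are at most $\binom{3q^\ell}{q^\ell}\le8^{q^\ell}$ such distributions.

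If $L\ge q^2$, the first bound follows from (13) with $\ell=\lfloor\frac12\log_qL\rfloor$. If $L<q^2$, it follows from $\operatorname{Red}_L\le L\log q$.

**Block factors.** We use Maurey's sampling method (Pisier, 1981) on the hidden variables. The word $u_{1:\ell}$ depends on $\ell+k-1$ of them. Split these into $g\le\ell$ consecutive groups of size $k$, the last possibly smaller. Each letter depends on at most two groups, and each group influences at most $2k-1$ letters.

For each group, independently draw $N=q^{2k-1}\ell^2$ candidates from its true distribution. Let $p_j$ be the distribution of $u_{1:\ell}$ when the first $j$ groups are chosen uniformly among their candidates and the remaining groups keep their true distributions. Then $p_0=p:=P_\ell$, and $(p_j)$ is a martingale.

Condition on the candidates of the first $j-1$ groups. Let $W(w)$ be the probability under $p_{j-1}$ that the letters not influenced by group $j$ agree with $w$. Then $\sum_wW(w)\le q^{2k-1}$. The number $p_j(w)$ is an average of $N$ independent variables in $[0,W(w)]$ with mean $p_{j-1}(w)$. Its variance is at most $W(w)p_{j-1}(w)/N$, so

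$$\mathbb E\,\mathrm{KL}(p_j\|p_{j-1})\le\mathbb E\,\chi^2(p_j\|p_{j-1})\le q^{2k-1}/N=\ell^{-2}.$$

For a martingale of distributions, each expected divergence from an earlier term equals the expected decrease in entropy. These decreases telescope, giving $\mathbb E\,\mathrm{KL}(p_g\|p)\le1/\ell$.

Fix a realisation $p'$ of $p_g$ with $\mathrm{KL}(p'\|p)\le1/\ell$, and let $E=\{w:p(w)>4p'(w)\}$. Then

$$p(E)\le4\sum_w\big(\sqrt{p(w)}-\sqrt{p'(w)}\big)^2\le4\,\mathrm{KL}(p'\|p)\le4/\ell.$$

For $\tilde p=(p'+U)/2$, the ratio $p/\tilde p$ is at most $8$ outside $E$ and at most $2q^\ell$ on $E$. Hence $\mathrm{KL}(p\|\tilde p)\le\log8+4\log q$.

The distribution $p'$ is determined by the value of each letter for each pair of candidate indices. We may therefore take $\log|\mathcal M|\le\ell N^2\log q\le q^{4k}\ell^5$. The second bound follows from (13) with $\ell=\lceil L^{1/6}\rceil$. ∎

### B.3 Proof of Corollary 5.3

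The gap never exceeds $T$, so for Theorem 3.4 we may assume $d^2kH\le\log T$. In particular, $q\le2^{\sqrt{\log T}}$. Apply Theorem 5.1 with $L=H\lceil T^{1/4}\rceil$. By Lemma 5.2, the first term is $\lesssim Td\sqrt{kH/\log T}$. The other two terms are at most $T^{3/4+o(1)}$, uniformly in the parameters, and are therefore smaller.

For block factors we may assume $T\ge2$ and $H\le T^{1/7}$, since otherwise the claim is trivial. Take $L=H\lceil T^{6/7}/H\rceil$, which lies between $T^{6/7}$ and $\min\{T,2T^{6/7}\}$. Up to universal constants, the three terms in Theorem 5.1 are at most

$$q^{2k}\sqrt H\,T^{13/14},\qquad\sqrt{|\mathcal S|q}\,T^{13/14},\qquad(k+H)\,T^{1/7}.$$

Their sum satisfies the claimed bound. ∎

### B.4 Proof of Corollary 5.4

The upper bound follows from Lemma 5.2 and $\operatorname{Red}_T\le T\log q$.

For the lower bound, identify a subset of the alphabet with $\mathbb F_2^d$, where $d=\lfloor\log_2q\rfloor$. Use the parameters of Appendix A.4 with $H=1$, except that now $\beta^2=\kappa m\rho$. Inequalities (4), (5) and (9) still hold. For a uniform table $\lambda$ and any $Q$, the average divergence from $Q$ is at least $I(\lambda;u_{1:T})$. Hence

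$$\operatorname{Red}_T(\mathcal N_k)\ge I(\lambda;u_{1:T})\ge\sum_{t=1}^TI(\lambda;z_t\mid u_{1:t-1}).$$

Each summand is nonnegative and equals

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z_t\mid\lambda,u_{1:t-1})\,\big\|\,U\big)-D_t.$$

Whether $t$ is good is determined by $u_{1:t-1}$. At a good time, $z_t$ is a translate of $\xi_t$ by an amount determined by $\lambda$ and $u_{1:t-1}$. By (3), (4) and (9), each summand with $t>t_0$ is at least $(\frac38-3\kappa)b\beta^2$.

Finally, $t_0\lesssim\log T$ and $\beta^2\asymp m/n$. By (5) and $b\asymp\log q$, the sum is $\gtrsim T\log q\cdot\min\{1,k\log q/\log T\}$. ∎
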